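\documentclass[12pt]{amsart}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\HK}{\mathbb{H}_X}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\tf}{\tilde f}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Boundary non-crossing probabilities of Gaussian fields]{Boundary non-crossing probabilities of Gaussian fields: asymptotics beyond the linear term}
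\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the probability
$$
P_{yf,u}=\pr\big(\forall t\in\T\ \ X_t+yf(t)\le u(t)\big),\quad y\to+\infty,
$$
for a continuous centered Gaussian process $X$. Hashorva, Mishura and Shevchenko expanded its logarithm up to $o(y)$ in terms of an optimal measure $\tg$. We find the next term for a class of fields on $[0,1]^d$ which contains the Brownian sheet, the Brownian pillow and the fractional Brownian sheet with a common Hurst index $H$, for all $d\ge2$. For these examples it equals
$$
-y^{\theta}\ell(y)\int\rho(t)^{\theta}dt,\qquad \theta=1/(1+H),
$$
where $\rho$ is the density of the absolutely continuous part of $\tg$ and the slowly varying function $\ell$ depends only on $d$ and $H$. For $d=2$ we prove that $\ell(y)\sim\kappa_H\log y$. The measure $\tg$ has to be finite and not purely singular, but needs no regularity. The boundary has to be $\tg$-integrable, positive where $X$ vanishes, and well approximated by the Cameron--Martin space. For an arbitrary $X$ and any boundary lying strictly above a Cameron--Martin function, we also find the second term without positivity or injectivity assumptions. It need not be linear in $y$.
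\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a continuous centered Gaussian process on a compact metric space $\T$. Given a trend $f$ and a boundary $u$, put
$$
P_{f,u}:=\pr\big(\forall t\in\T\ \ X_t+f(t)\le u(t)\big).
$$
The subject of this paper is the behavior of $P_{yf,u}$ as $y\to+\infty$.

The problem was first studied for particular processes, such as the Wiener process \cite{BHH07}, the Brownian pillow \cite{Has10} and fractional Brownian motion \cite{HMS15}. A general theorem is due to Hashorva, Mishura and Shevchenko \cite[Theorem 2.12]{HMS}. Let $\tf$ be the majorant of $f$ of least norm in the Cameron--Martin space $\HK$. Their positivity assumption (P) ensures that $\tf=\mathcal R\tg$ for a finite non-negative measure $\tg$, where $\mathcal R$ is the covariance operator. Assuming also the injectivity (D) of $\mathcal R$ and a condition (U) on the boundary, they prove that
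\begin{equation}\label{eq:HMS}
\log P_{yf,u}=-\frac{y^2}2\norm{\tf}^2_{\HK}+y\,\Theta(\tg,u)+o(y),\qquad \Theta(\tg,u)=\int u\,d\tg .
\end{equation}

The size of the remainder is known in some one-parameter cases. For Brownian motion and a curved barrier it is of order $y^{2/3}$ and is governed by the Airy function \cite{Gro89,FS05}. For the tail of the minimum, which corresponds to a constant trend, Wu, Chakrabarty and Samorodnitsky \cite{WCS} related the remainder to small ball probabilities. They found the order $y^{2/3}$ for Markov processes whose optimal measure dominates a multiple of Lebesgue measure. D\k{e}bicki, Hashorva and Novikov \cite{DHN} obtained the order $y^{1/(1+H)}$ for fractional Brownian motion with $H<1/2$. They also derived exact asymptotics for certain fields with a finite contact set $\{\tf=f\}$. We know of no determination of the remainder for a sheet or a pillow when $\tg$ has an absolutely continuous part.

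Our main result, Theorem~\ref{thm:main}, gives the third term for fields on $[0,1]^d$ that can be approximated by independent rescaled copies of a periodic stationary field $Y$. If (D) holds, $\tg$ is finite and $u$ satisfies the conditions of Corollary~\ref{cor:main}, then
\begin{equation}\label{eq:three}
\log P_{yf,u}=-\frac{y^2}2\norm{\tf}^2_{\HK}+y\,\Theta(\tg,u)-\Psi(y)\Big(\int_{\T}\rho(t)^\theta dt+o(1)\Big).
\end{equation}
Here $\rho$ is the density of the absolutely continuous part of $\tg$, and
\begin{equation}\label{eq:Psi}
\Psi(y)=\Psi_Y(y):=\inf_{\eps>0}\set{y\eps-\log\pr(\sup Y\le\eps)}
\end{equation}
turns out to be regularly varying with an index $\theta\in(0,1)$. No regularity of $\rho$ or of the contact set is assumed. This matters because the optimization problem is not solved in general, even for the Brownian sheet.

The result covers the Brownian sheet and pillow and the fractional Brownian sheet. For instance, for the Brownian sheet on $[0,1]^2$ and $f(t)=(t_1-t_1^2/2)(t_2-t_2^2/2)$ we obtain
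\begin{equation}\label{eq:example}
\log P_{yf,1}=-\frac{y^2}{18}+y-(\kappa+o(1))\,y^{2/3}\log y,\qquad 0<\kappa<\infty .
\end{equation}
For the Brownian sheet with $d\ge3$, the recent solution of the small ball problem by Bilyk, Neumayer and Ullrich \cite{BNU} implies that $\Psi(y)$ is of order $y^{2/3}(\log y)^{(2d-1)/3}$. We do not evaluate $\kappa$. For $d\ge3$ we do not give an elementary asymptotic equivalent of $\Psi$.

We also revisit the second term for an arbitrary process $X$. Theorem~\ref{thm:two} dispenses with (P) and (D) whenever $u$ lies strictly above an element of $\HK$, and shows exactly when the second term is linear. It can be superlinear already for the Wiener process. Finally, it was conjectured in \cite[Remark 2.9]{HMS} that (U) holds as soon as $P_{0,u}>0$. Remark~\ref{rem:counter} gives a counterexample, in which \eqref{eq:HMS} fails too.

The proofs use the Gaussian correlation inequality of Royen \cite{Roy} and its extension to centered convex sets by Nakamura and Tsuji \cite{NT}. Several devices come from small ball theory. These are the estimates of shifted balls \cite{KLL}, decoupling by an independent copy \cite{Li99}, localization of weights \cite{LL05}, comparison with periodic fractional integrals \cite{BL02}, and subadditivity \cite{LL98}.

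Section~\ref{sec:main} contains the general theory: bounds in Subsection~\ref{ss:bounds}, the second term in Subsection~\ref{ss:two} and the third term in Subsection~\ref{ss:three}. Particular processes are treated in Section~\ref{sec:appl}. Three technical lemmas are proved in Appendix~\ref{app}.

\section{Main results}\label{sec:main}

We keep the notation of \cite{HMS} and refer to \cite{Lif} for standard facts on Gaussian measures. Thus $R$ is the covariance function of $X$, $\mathcal R\mu=\int R(\cdot,s)\mu(ds)$, $\T_0=\set{t:R(t,t)=0}$ and $\T_1=\T\setminus\T_0$. The norm and the inner product of $\HK$ are written $\norm{\cdot}$ and $(\cdot,\cdot)$. By \cite[Remark 2.8]{HMS}, the injectivity assumption is equivalent to the following one.
\begin{itemize}
\item[(D)] $\HK$ is dense in the space $C_0(\T;\T_0)$ of continuous functions vanishing on $\T_0$.
\end{itemize}

For $h\in\HK$, let $\xi_h$ be the element of the closed linear span of $X$ with $\E X_t\xi_h=h(t)$. If $h=\mathcal R\mu$, then $\xi_h=\int X\,d\mu$ and $(h,k)=\int k\,d\mu$. For a bounded random variable $G\ge0$ with $\E G>0$, the barycenter $b(t)=\E[X_tG]/\E G$ satisfies
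\begin{equation}\label{eq:bary}
b\in\HK,\qquad \E\big[G e^{\xi_b-\norm b^2/2}\big]\ge e^{\norm b^2/2}\,\E G .
\end{equation}
Indeed, $\xi_b$ is the projection of $G/\E G$ onto the span of $X$. Hence $\E[\xi_bG]/\E G=\norm b^2$, and Jensen's inequality applies.

The boundary $u\colon\T\to\R$ is always lower semicontinuous. The trend $f$ is continuous and has a majorant in $\HK$, and $\tf$ is the majorant of least norm. Put $g_y=u+y(\tf-f)$. The Cameron--Martin theorem gives
\begin{equation}\label{eq:CM}
S(y):=\log P_{yf,u}+\frac{y^2}2\norm{\tf}^2=\log\E\big[e^{y\xi_{\tf}};\,X\le g_y\big].
\end{equation}
Let $\mathcal G$ be the set of finite non-negative measures $\gamma$ on $\T$ such that $\mathcal R\gamma=\tf$ and $\int(\tf-f)\,d\gamma=0$. Its elements carried by $\T_1$ are the measures satisfying (G1)--(G3) in \cite{HMS}.

By a \emph{field} we mean a centered Gaussian process whose paths are uniformly continuous on each set of some finite Borel partition of the parameter space. Fields that appear together are jointly Gaussian. For a field $Z$, set
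$$
\Phi_Z(y)=\inf_{\eps>0}\set{y\eps-\log\pr(\norm Z_\infty\le\eps)},\quad y\ge0 .
$$
This function is finite and non-decreasing, and $\Phi_Z(cy)\le c\,\Phi_Z(y)$ for $c\ge1$. By the correlation inequality \cite{Roy}, $\Phi_{Z+Z'}\le\Phi_Z+\Phi_{Z'}$.

\subsection{Bounds for non-crossing probabilities}\label{ss:bounds}

The first pair of bounds involves the quantity
$$
K(y)=\sup\Big\{y(h,\tf)-\tfrac12\norm h^2:\ h\in\HK,\ h\le g_y\Big\}.
$$
Substituting $k=y\tf-h$, we can also write
\begin{equation}\label{eq:K}
K(y)=\frac{y^2}2\norm{\tf}^2-\frac12\inf\set{\norm k^2:\ k\in\HK,\ k\ge yf-u}.
\end{equation}
We use the following assumption, which is trivially true if $u>0$.
\begin{itemize}
\item[(S)] There is $h_0\in\HK$ such that $c_0:=\min_\T(u-h_0)>0$.
\end{itemize}
By Lemma~\ref{lem:approx}, it also holds if (D) holds and $u>0$ on $\T_0$. Under (S), the set $\set{h\in\HK:h\le g_y}$ is non-empty, closed and convex, so the supremum defining $K(y)$ is attained at some $h_y$.

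\begin{proposition}\label{prop:bounds}
Under (S), for all $y>0$ and $\eta\in(0,1)$,
$$
(1-\eta)K(y)+\eta\Big(y(h_0,\tf)-\tfrac12\norm{h_0}^2\Big)+\log\pr(\norm X_\infty\le\eta c_0)\le S(y)\le K(y).
$$
\end{proposition}

\begin{proof}
Put $h=(1-\eta)h_y+\eta h_0$ and $k=y\tf-h$. Since $h\le g_y-\eta c_0$, Borell's shift inequality gives
$$
P_{yf,u}\ge\pr(\norm{X+k}_\infty\le\eta c_0)\ge e^{-\norm k^2/2}\,\pr(\norm X_\infty\le\eta c_0).
$$
The lower bound follows from the concavity of $h\mapsto y(h,\tf)-\norm h^2/2$.

For the upper bound, apply \eqref{eq:bary} to the indicator of $\set{X+yf\le u}$. We get $P_{yf,u}\le e^{-\norm b^2/2}$, and $-b$ is admissible in \eqref{eq:K}.
\end{proof}

The bound $S\le K$ ignores the cost of confining the fluctuations of $X$. To measure this cost, for a finite measure $\mu\ge0$ and a field $V$ define
$$
G_\mu(x)=e^{\int x\,d\mu}\,\ind{\{x\le0\ \mu\text{-a.e.}\}},\qquad F_V(\mu)=-\log\sup_{g\in L^1(\mu)}\E\, G_\mu(V-g)\ \ge 0 .
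$$
Suppose that $\tg\in\mathcal G$ and $\Theta(\tg,u)<\infty$. We denote the remainder in \eqref{eq:HMS}, with the opposite sign, by $r(y)=y\Theta(\tg,u)-S(y)$. We also put
\begin{equation}\label{eq:Delta}
D_y(h)=\frac12\norm h^2+y\int(u-h)\,d\tg,\qquad \Delta(y)=\inf_{h\in\HK,\ h\le g_y}D_y(h).
\end{equation}
Then $\Delta(y)=y\Theta(\tg,u)-K(y)$. This deterministic quantity measures how well $u$ is approximated by $\HK$. Since $g_y=u$ $\tg$-a.e., we have $\Delta\ge0$, and \eqref{eq:CM} yields $e^{-r(y)}\le\E\, G_{y\tg}(X-u)$. Together with Proposition~\ref{prop:bounds}, this shows that under (S)
\begin{equation}\label{eq:rlower}
r(y)\ge\max\set{\Delta(y),\,F_X(y\tg)}.
\end{equation}

Because of the supremum over $g$, the functional $F$ is stable under dependent perturbations.

\begin{lemma}\label{lem:F}
Let $V,V'$ be fields, and let $p,q>1$ satisfy $p^{-2}+q^{-2}=1$.
\begin{itemize}
\item[(a)] If $V$ and $V'$ are independent, then $F_V\le F_{V+V'}\le F_V+F_{V'}$.
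\item[(b)] $F_V(\mu)$ is non-decreasing in $\mu$, and $F_V(\mu)\le\Phi_V(2\mu(\T))$.
\item[(c)] Without independence, $F_{V+V'}\le pF_V+qF_{V'}$.
\item[(d)] $F_V(\mu)\le pF_V(\mu|_A)+qF_V(\mu|_{\T\setminus A})$ for every Borel set $A$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For the first inequality, condition on $V'$ and absorb it into $g$. The second follows from $G_\mu(x+x')\ge G_\mu(x)G_\mu(x')$.

(b) If $\mu\le\mu'$, then $G_{\mu'}\le G_\mu$ on $L^1(\mu')\subset L^1(\mu)$. Also, $G_\mu(V-\eps)\ge e^{-2\eps\mu(\T)}$ when $\norm V_\infty\le\eps$.

(c) As in \cite{Li99}, take an independent copy $(\bar V,\bar V')$ of $(V,V')$. The fields $V+(p/q)\bar V$ and $V'-(q/p)\bar V'$ are uncorrelated, hence independent, and they are distributed as $pV$ and $qV'$. Their sum is $V+V'$ plus an independent field. So (a) gives $F_{V+V'}\le F_{pV}+F_{qV'}$. Finally, $G_\mu(px)=G_\mu(x)^p$, whence $F_{pV}\le pF_V$ by Jensen's inequality, and likewise for $qV'$.

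(d) Apply (c) to $V\ind A$ and $V\ind{\T\setminus A}$. Choosing $g=0$ outside $A$ shows that $F_{V\ind A}(\mu)\le F_V(\mu|_A)$.
\end{proof}

\subsection{Two-term asymptotics}\label{ss:two}

\begin{theorem}\label{thm:two}
1. If $P_{0,u}>0$, then as $y\to+\infty$ the ratio $S(y)/y$ increases to the essential supremum of $\xi_{\tf}$ on the event $\bigcup_{z>0}\set{X\le g_z}$.

2. Under (S),
$$
\log P_{yf,u}=-\frac{y^2}2\norm{\tf}^2+K(y)+o\big(y+|K(y)|\big),\qquad \lim_{y\to+\infty}\frac{K(y)}y=\min_{\gamma\in\mathcal G}\Theta(\gamma,u),
$$
where $\min\varnothing=+\infty$. In particular, $S(y)=O(y)$ if and only if $\Theta(\gamma,u)<\infty$ for some $\gamma\in\mathcal G$, and then \eqref{eq:HMS} holds with a minimizing measure. Otherwise $S(y)\sim K(y)$.
\end{theorem}

\begin{proof}
1. By \eqref{eq:CM}, $e^{S(y)/y}$ is the $L^y(\pr)$ norm of $e^{\xi_{\tf}}\ind{\{X\le g_y\}}$. The events $\set{X\le g_y}$ increase with $y$, and $L^y$ norms increase to the $L^\infty$ norm.

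2. The expansion follows from Proposition~\ref{prop:bounds}, since $\eta$ is arbitrary. For $x\in C(\T)$, put
$$
\pi(x)=\sup\big\{(h,\tf):\ h\in\HK,\ h\le g_z+x\text{ for some }z\ge0\big\}.
$$
By the definition of $K$, we have $K(y)/y\uparrow\pi(0)$. If $\gamma\in\mathcal G$ and $h\le g_z$, then $(h,\tf)=\int h\,d\gamma\le\Theta(\gamma,u)$. Hence $\pi(0)\le\Theta(\gamma,u)$.

Suppose that $\pi(0)<\infty$. The function $\pi$ is concave and non-decreasing, and $\pi(x)\ge(h_0,\tf)$ for $\norm x_\infty\le c_0$. It therefore has a supergradient at $0$, which is a finite measure $\gamma\ge0$. For all $h\in\HK$, $z\ge0$ and continuous $v\le u$,
$$
(h,\tf)\le\pi\big(h-v-z(\tf-f)\big)\le\pi(0)+\int\big(h-v-z(\tf-f)\big)\,d\gamma .
$$
As $h$ ranges over a linear space, this forces $\mathcal R\gamma=\tf$. Letting $z\to\infty$ gives $\int(\tf-f)\,d\gamma=0$, so $\gamma\in\mathcal G$. Letting $v\uparrow u$ gives $\Theta(\gamma,u)\le\pi(0)$.
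\end{proof}

\begin{remark}\label{rem:counter}
In part 2, (S) cannot be replaced by $P_{0,u}>0$. Let $\T=\set{0,1,2,\dots,\infty}$ be the one-point compactification of the non-negative integers, and let $N_0,N_1,\dots$ be independent standard normal variables. Put
$$
X_0=N_0,\qquad X_n=\frac1n\Big(N_0+\frac{N_n}{\sqrt{2\log(n+1)}}\Big),\qquad X_\infty=0 .
$$
This process is continuous. If $\int X\,d\mu=0$ a.s.\ for a signed measure $\mu$ on $\T_1$, then taking covariances with $N_1,N_2,\dots$ and then with $N_0$ gives $\mu=0$. So (D) holds.

Take $f=\mathcal R\delta_0$ and $u=2f\ge0$. Then $\tg=\delta_0$, $\norm f=1$ and $\Theta(\tg,u)=2$. The variable $M=\sup_{n\ge1}N_n/\sqrt{2\log(n+1)}$ satisfies $1\le M<\infty$ a.s., and $P_{yf,u}=\pr(N_0+M+y\le2)$. Thus $P_{0,u}>0$, but $\log P_{yf,u}\le-(y-1)^2/2$ for $y\ge1$, so \eqref{eq:HMS} is false. By \cite[Theorem 2.10]{HMS}, condition (U) fails. This disproves the conjecture in \cite[Remark 2.9]{HMS}.
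\end{remark}

\subsection{Three-term asymptotics}\label{ss:three}

In this subsection $\T=[0,1]^d$, and $\lambda$ is Lebesgue measure. Let $\mathcal Q_m$ be the partition of $\T$ into $m^d$ cubes of side $1/m$. A \emph{model field} is a non-zero continuous stationary $\Z^d$-periodic field $Y$ with $\int_\T Y\,d\lambda=0$ a.s. The function $\Psi=\Psi_Y$ defined in \eqref{eq:Psi} is positive on $(0,\infty)$ and non-decreasing. Our structural assumption is the following.
\begin{itemize}
\item[(L)] There are a model field $Y$ and $\beta>0$ such that, for each $m\ge1$, $X$ has the law of a sum $V_m+Z_m$ of two possibly dependent fields, where
\begin{itemize}
\item[1)] $V_m(t)=m^{-\beta}Y_Q(mt)$ for $t\in Q\in\mathcal Q_m$, with independent copies $Y_Q$ of $Y$;
\item[2)] $\Phi_{Z_m}(y)=o(\Psi(y))$ as $y\to+\infty$.
\end{itemize}
\end{itemize}
No uniformity in $m$ is required. We set $\theta=d/(d+\beta)$.

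For a model field, the supremum in the definition of $F$ can be restricted to constants.

\begin{lemma}\label{lem:const}
If $Y$ is a model field, then $F_Y(y\lambda)=\Psi_Y(y)$.
\end{lemma}

\begin{proof}
For $g\in L^1(\lambda)$, put $\bar g=\int g\,d\lambda$. Then $\E\, G_{y\lambda}(Y-g)=e^{-y\bar g}\,\pr(Y\le g\text{ a.e.})$. For $c>0$, consider the set
$$
\set{g\in L^1(\R^d/\Z^d):\ \pr(Y\le g\text{ a.e.})\ge c}.
$$
It is convex, because Gaussian measures are log-concave. It is closed, as one sees by passing to an a.e.\ convergent subsequence and using Fatou's lemma. By stationarity it is translation invariant. Hence along with $g$ it contains the average of the translates of $g$, which is the constant $\bar g$.

Thus $\pr(Y\le g\text{ a.e.})\le\pr(\sup Y\le\bar g)$. The last probability vanishes for $\bar g\le0$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:F}
Under (L), the function $\Psi$ is regularly varying at infinity with index $\theta$. If $\gamma\ge0$ is a finite measure whose absolutely continuous part has density $\rho$, then
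$$
\liminf_{y\to+\infty}\frac{F_X(y\gamma)}{\Psi(y)}\ge\int_\T\rho^\theta d\lambda .
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:corr}, $\Phi_X\le\Phi_Y+\Phi_{Z_1}\le(2+o(1))\Psi$. So Lemma~\ref{lem:F}(b) gives $F_X(y\mu)=O(\Psi(y))$ and $F_{\pm Z_m}(y\mu)=o(\Psi(y))$ for every fixed $\mu$. Apply Lemma~\ref{lem:F}(c) to $X=V_m+Z_m$ and to $V_m=X-Z_m$, with $p$ arbitrarily close to $1$. We obtain $F_X(y\mu)=F_{V_m}(y\mu)+o(\Psi(y))$. If $\mu$ has a constant density $c_Q$ on each $Q\in\mathcal Q_m$, then independence and Lemma~\ref{lem:const} turn this into
\begin{equation}\label{eq:patch}
F_X(y\mu)=\sum_{Q\in\mathcal Q_m}\Psi\big(yc_Qm^{-d-\beta}\big)+o(\Psi(y)).
\end{equation}

Take $\mu=\lambda$ and compare a general $m$ with $m=1$. This gives $\Psi(cy)/\Psi(y)\to c^\theta$ for $c=m^{-d-\beta}$. These numbers generate a dense multiplicative subgroup of $(0,\infty)$. Since $\Psi$ is monotone, the relation holds for all $c>0$.

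Now let $\rho_m$ be the function equal on each $Q\in\mathcal Q_m$ to the average of $\rho$ over $Q$. Then $\rho_m\to\rho$ in $L^1$, and hence $\int\rho_m^\theta d\lambda\to\int\rho^\theta d\lambda$. Fix $\eta\in(0,1)$, and put $\mu=(1-\eta)\rho_m\lambda$ and $A=\set{\rho\ge(1-\eta)\rho_m}$. Then
$$
\mu|_A\le\gamma,\qquad \mu(\T\setminus A)\le\delta_m:=\eta^{-1}\norm{\rho_m-\rho}_{L^1}.
$$
By Lemma~\ref{lem:F}(b) and (d), $F_X(y\mu)\le pF_X(y\gamma)+q\,\Phi_X(2\delta_my)$. Divide by $\Psi(y)$, and use \eqref{eq:patch} and regular variation to get
$$
(1-\eta)^\theta\int\rho_m^\theta d\lambda\le p\liminf_{y\to+\infty}\frac{F_X(y\gamma)}{\Psi(y)}+2q(2\delta_m)^\theta .
$$
Let $m\to\infty$, and then let $p\to1$ and $\eta\to0$.
\end{proof}

We come to the main theorem. By Theorem~\ref{thm:two}, its hypothesis on $\tg$ is already necessary for the second term to be linear.

\begin{theorem}\label{thm:main}
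Assume (D) and (L), and let $u>0$ on $\T_0$. Let $\tg\in\mathcal G$ be carried by $\T_1$, with $\Theta(\tg,u)<\infty$. Denote by $\rho$ the density of its absolutely continuous part, and put $J=\int_\T\rho^\theta d\lambda$. Then
$$
\log P_{yf,u}=-\frac{y^2}2\norm{\tf}^2+y\,\Theta(\tg,u)-r(y),
$$
where, with $\Delta$ defined in \eqref{eq:Delta} and as $y\to+\infty$,
\begin{equation}\label{eq:main}
\max\set{\Delta(y),\,(J-o(1))\Psi(y)}\le r(y)\le\Delta(y)+(J+o(1))\Psi(y).
\end{equation}
\end{theorem}

\begin{proof}
Assumption (S) holds by Lemma~\ref{lem:approx}. The lower bound follows from \eqref{eq:rlower} and Proposition~\ref{prop:F}. That proposition also shows that $\log y=o(\Psi(y))$ and $\Psi(y)=o(y)$. We prove the upper bound in three steps.

\emph{Step 1: a shift that leaves room for the fluctuations.} Fix $m$, and for $Q\in\mathcal Q_m$ fix a number $w_Q>\tg(\overline Q)$. Choose $\tau>0$ with $\tau u>1$ on $\T_0$. Lemma~\ref{lem:approx}, applied to $\tau u-\ind{\overline Q}$, provides $k_Q\in\HK$ such that
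$$
\tau u-k_Q\ge\ind{\overline Q},\qquad \int(\tau u-k_Q)\,d\tg\le w_Q .
$$
Choose $a_Q>0$ and $\delta>0$, depending on $y$, such that
\begin{equation}\label{eq:choice}
\begin{aligned}
yw_Qa_Q-\log\pr\big(m^{-\beta}\sup Y\le a_Q\big)&\le\Psi(yw_Qm^{-\beta})+1,\\
y\delta-\log\pr\big(\norm{Z_m}_\infty\le\delta\big)&\le\Phi_{Z_m}(y)+1 .
\end{aligned}
\end{equation}
Then $b_Q:=a_Q+\delta\to0$. So for large $y$ the function
$$
h=\Big(1-\tau\sum_Qb_Q\Big)h_y+\sum_Qb_Qk_Q
$$
is a convex combination of $h_y$ and the functions $k_Q/\tau$. Since $h_y\le g_y$, $u\le g_y$ and $D_y$ is convex, we have
\begin{equation}\label{eq:room}
g_y-h\ge\sum_Qb_Q\ind{\overline Q},\qquad D_y(h)\le\Delta(y)+y\sum_Qb_Qw_Q+o(1).
\end{equation}

\emph{Step 2: change of measure.} Put $k=y\tf-h$. Then
$$
\tfrac12\norm k^2=\tfrac12y^2\norm{\tf}^2-y\Theta(\tg,u)+D_y(h).
$$
As $\Delta(y)\le D_y(h_0)=O(y)$, we have $\norm k=O(y)$, and therefore $\log\pr(|\xi_k|\le1)=O(\log y)$. The Cameron--Martin theorem, \eqref{eq:room} and Lemma~\ref{lem:corr} give
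\begin{align*}
P_{yf,u}&=e^{-\norm k^2/2}\,\E\big[e^{\xi_k};\,X\le g_y-h\big]\\
&\ge e^{-\norm k^2/2-1}\,\pr\big(\forall Q\ \ m^{-\beta}\sup Y_Q\le a_Q,\ \norm{Z_m}_\infty\le\delta,\ |\xi_k|\le1\big)\\
&\ge e^{-\norm k^2/2-1}\,\pr(\norm{Z_m}_\infty\le\delta)\,\pr(|\xi_k|\le1)\prod_Q\pr\big(m^{-\beta}\sup Y\le a_Q\big).
\end{align*}
By \eqref{eq:choice} and \eqref{eq:room}, it follows that
$$
r(y)\le\Delta(y)+\sum_Q\Psi(yw_Qm^{-\beta})+O\big(\Phi_{Z_m}(y)+\log y\big).
$$
Note that $m^{-\beta\theta}=\lambda(Q)^{1-\theta}$. Using regular variation and then letting $w_Q\downarrow\tg(\overline Q)$, we get
$$
\limsup_{y\to+\infty}\frac{r(y)-\Delta(y)}{\Psi(y)}\le J_m(\tg):=\sum_{Q\in\mathcal Q_m}\tg(\overline Q)^\theta\lambda(Q)^{1-\theta}.
$$

\emph{Step 3: the singular part does not contribute.} Write $\tg=\rho\lambda+\gamma_s$. Then $J_m(\tg)\le\int\rho_m^\theta d\lambda+J_m(\gamma_s)$, and the integral tends to $J$. Given $\eta>0$, take a compact set $A$ with $\lambda(A)=0$ and $\gamma_s(\T\setminus A)<\eta$. Let $A_m$ be the union of the cubes whose closures meet $A$, so that $\lambda(A_m)\to0$. Each point lies in at most $2^d$ closed cubes. H\"older's inequality, applied separately to the cubes in $A_m$ and to the others, gives
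$$
J_m(\gamma_s)\le\big(2^d\gamma_s(\T)\big)^\theta\lambda(A_m)^{1-\theta}+(2^d\eta)^\theta .
$$
Hence $J_m(\gamma_s)\to0$ as $m\to\infty$, which completes the proof.
\end{proof}

If $\Delta/\Psi\to\infty$, the theorem gives $r\sim\Delta$. In the opposite regime it gives the expansion announced in the Introduction.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the expansion \eqref{eq:three} holds provided that
\begin{itemize}
\item[(B)] $\Delta(y)=o(\Psi(y))$ as $y\to+\infty$.
\end{itemize}
If $f=\tf$, then (B) is also necessary for \eqref{eq:three}.
\end{corollary}

\begin{proof}
Sufficiency is immediate from \eqref{eq:main}. Suppose that $f=\tf$ and that \eqref{eq:three} holds. Put $G=e^{y\int(X-u)d\tg}\ind{\{X\le u\}}$, so that $\E G=e^{-r(y)}$. The corresponding barycenter satisfies $b\le u$. By the Cameron--Martin theorem and \eqref{eq:bary},
$$
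e^{-F_X(y\tg)}\ge\E\, G_{y\tg}(X+b-u)\ge e^{\norm b^2/2-r(y)} .
$$
So Proposition~\ref{prop:F} gives $\norm b^2=o(\Psi(y))$. Next, $\E\big[Ge^{y\int(u-X)d\tg}\big]\le1$, and Jensen's inequality yields $y\int(u-b)\,d\tg\le r(y)$. Hence for each $\eta>0$
$$
\Delta(\eta y)\le D_{\eta y}(b)\le(\eta J+o(1))\Psi(y).
$$
By regular variation, $\limsup\Delta/\Psi\le\eta^{1-\theta}J$. It remains to let $\eta\to0$.
\end{proof}

\begin{remark}\label{rem:B}
If some $h\in\HK$ satisfies $h\le u$, with equality $\tg$-a.e., then $\Delta\le\norm h^2/2$ and (B) holds. When $\tg$ is purely singular, \eqref{eq:three} says only that the remainder is $o(\Psi(y))$.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Wiener process on $[0,1]$}

Let $u=1$ and $f(t)=t^\alpha$ with $1/2<\alpha<1$. Then $f=\tf\in\HK$. A measure $\gamma$ with $\mathcal R\gamma=f$ must satisfy $\gamma([t,1])=\alpha t^{\alpha-1}$, so it is infinite. Thus assumption (P) of \cite{HMS} does not hold for this process, whereas Theorem~\ref{thm:two} applies.

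For large $y$, the minimizer in \eqref{eq:K} is the least concave majorant of $(yt^\alpha-1)_+$. It is linear on $[0,t_y]$, where $t_y=((1-\alpha)y)^{-1/\alpha}$, and it equals $yt^\alpha-1$ afterwards. Therefore $K(y)=\frac12\alpha^2y^2\int_0^{t_y}(t^{2\alpha-2}-t_y^{2\alpha-2})\,dt$, and
$$
\log P_{yf,1}=-\frac{\alpha^2y^2}{2(2\alpha-1)}+(1+o(1))\,\frac{\alpha^2(1-\alpha)^{1/\alpha-1}}{2\alpha-1}\,y^{1/\alpha}.
$$

\subsection{Fractional Brownian sheet}\label{ss:fbs}

Let $H\in(0,1)$, and let $B^{(d)}$ be the field on $[0,1]^d$ with covariance $\prod_i\frac12(t_i^{2H}+s_i^{2H}-|t_i-s_i|^{2H})$. Put
$$
\theta=\frac1{1+H},\qquad \alpha_d=(d-1)\Big(H+\frac12\Big).
$$
We use the known estimates, valid for small $\eps$,
\begin{equation}\label{eq:sb}
c\,\eps^{-1/H}|\log\eps|^{\alpha_d/H}\le-\log\pr\big(\norm{B^{(d)}}_\infty\le\eps\big)\le C\eps^{-1/H}|\log\eps|^{(\alpha_d+1/2)/H}.
\end{equation}
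See \cite{Dun,BL02,KL02} for the upper estimate. The lower one holds already for the $L^2$ norm \cite{KNN}. For $d=1$ the left-hand side is the true order \cite{LL98}. The right-hand side is the true order for $d=2$ \cite{Tal,Dun,BL02}, and also for $H=1/2$ and all $d\ge2$ \cite{BNU}. An upper or lower estimate by $\eps^{-1/H}|\log\eps|^{a/H}$ gives the corresponding estimate of $\Phi_{B^{(d)}}(y)$ by $y^\theta(\log y)^{\theta a}$ for large $y$.

Let $W$ be white noise on $\R^d$. For curves $\varphi_i\colon[0,1]\to L^2(\R)$, we write $W(\varphi_1\otimes\dots\otimes\varphi_d)$ for the field $t\mapsto W(\varphi_1(t_1)\otimes\dots\otimes\varphi_d(t_d))$. All curves below are piecewise H\"older, so these fields have piecewise continuous versions. With a normalizing constant $c_H$, we have $B^{(d)}=W(\varphi^{\otimes d})$, where
$$
\varphi(t)(s)=c_H\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big).
$$

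Let $\zeta_H(z)=\zeta(1/2-H,z)$ be the Hurwitz zeta function. It is smooth for $z>0$ and satisfies $\zeta_H(z)=z^{H-1/2}+\zeta_H(z+1)$. Hence $|\zeta_H'(z)|\le Cz^{H-3/2}$ on $(0,2]$. By Hurwitz's formula, its Fourier coefficients on $(0,1)$ are $\Gamma(H+1/2)(2\pi ik)^{-H-1/2}$ for $k\ne0$, and $0$ for $k=0$. For $t$ and $s$ in the same interval $I_j=[j/m,(j+1)/m)$, $0\le j<m$, put
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi_m(t)(s)&=c_Hm^{1/2-H}\zeta_H\big(m(t-s)\bmod1\big)\\
&=c_H(t-s)_+^{H-1/2}+c_Hm^{1/2-H}\zeta_H\big(m(t-s)+1\big).
\end{aligned}
\end{equation}
For all other $s$ put $\psi_m(t)(s)=0$. The point $t=1$ is attached to the last interval.

The field $Y=W(\psi_1^{\otimes d})$ is a model field. Its covariance has the Fourier coefficients, or \emph{spectral weight}, $s_0^{\otimes d}$, where
$$
s_0(0)=0,\qquad s_0(k)=A_H|2\pi k|^{-2H-1}\ \ (k\ne0),\qquad A_H=c_H^2\,\Gamma(H+1/2)^2 .
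$$

\begin{theorem}\label{thm:fbs}
For $d\ge2$ and $H\in(0,1)$, the sheet $X=B^{(d)}$ satisfies (D), and it satisfies (L) with this $Y$ and $\beta=dH$. Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:main} apply with $\theta=1/(1+H)$ and $\Psi(y)=y^\theta\ell(y)$, where $\ell$ is slowly varying and depends only on $d$ and $H$. Moreover, $\Psi\asymp\Phi_X$, so that for large $y$
$$
c(\log y)^{\theta\alpha_d}\le\ell(y)\le C(\log y)^{\theta(\alpha_d+1/2)} .
$$
Condition (B) holds, in particular, if $u$ is positive and infinitely differentiable and the closed support of $\tg$ does not meet $\T_0$.
\end{theorem}

\begin{proof}
A function $h\in C_c^\infty((0,\infty)^d)$ can be written as $h(t)=\int\prod_j(e^{it_jz_j}-1)\,\hat h(z)\,dz$ with a Schwartz function $\hat h$. By the harmonizable representation of the sheet, $h|_\T\in\HK$. This proves (D). Taking for $h$ the product of $u$ and a cutoff function proves the last assertion, by Remark~\ref{rem:B}.

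The field $V_m=W(\psi_m^{\otimes d})$ has the form required in (L), because on each cube it uses only the noise in that cube. Put $\nu=\varphi-\psi_m$, and let $t$ be an interior point of $I_j$. By \eqref{eq:psi}, $|\partial_t\nu(t)(s)|$ is at most $C(t-s)^{H-3/2}$ for $s<j/m$ and at most $C(t-s+1/m)^{H-3/2}$ for $s\in I_j$. It vanishes for larger $s$. Hence $\norm{\nu'(t)}_{L^2}\le C(t-j/m)^{H-1}$, and the curve $\nu$ has bounded variation.

Expand $\varphi^{\otimes d}-(\varphi-\nu)^{\otimes d}$. This represents $Z_m=X-V_m$ as a finite signed sum of fields, each having at least one factor $\nu$ and all other factors equal to $\varphi$. The factors $\varphi$ produce a sheet of dimension at most $d-1$, or a normal variable. Apply Lemma~\ref{lem:BV} once for each factor $\nu$. Since $\alpha_{d-1}+1/2=\alpha_d-H$, the estimates \eqref{eq:sb} give
$$
\Phi_{Z_m}(y)=O\big(y^\theta(\log y)^{\theta(\alpha_d-H)}\big)=o(\Phi_X(y)).
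$$
For $m=1$ this implies $\Phi_Y\sim\Phi_X$. By Lemma~\ref{lem:corr}, $\Psi\asymp\Phi_X$, and (L) follows.
\end{proof}

For two parameters the slowly varying factor can be identified. The idea is to split the frequencies according to which coordinate is large, so that $\ell$ becomes almost subadditive as a function of $\log y$.

\begin{theorem}\label{thm:log}
For $d=2$ and each $H\in(0,1)$, there is $\kappa_H\in(0,\infty)$ such that $\ell(y)\sim\kappa_H\log y$.
\end{theorem}

\begin{proof}
Write $\Psi[s]$ for the function \eqref{eq:Psi} of the model field with spectral weight $s$. Let $m$ and $n$ be powers of $2$. The constants $C$ below do not depend on $m$, $n$ or $y$. Put
$$
s_m(k)=A_H(m^2+4\pi^2k^2)^{-H-1/2},\qquad \bar s_m=(s_0-s_m)_+ .
$$
Then $s_0\otimes s_0\le s_m\otimes s_0+s_0\otimes s_n+\bar s_m\otimes\bar s_n$. All these weights vanish at the origin and decay fast enough to define continuous fields. Adding weights corresponds to adding independent fields, so Lemmas~\ref{lem:F}(a) and~\ref{lem:const} give
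\begin{equation}\label{eq:split}
\Psi\le\Psi[s_m\otimes s_0]+\Psi[s_0\otimes s_n]+\Psi[\bar s_m\otimes\bar s_n].
\end{equation}

\emph{Step 1: the first two terms.} We claim that
\begin{equation}\label{eq:high}
\Psi[s_m\otimes s_0](y)\le m\Psi(ym^{-1-H})+Cy^\theta .
\end{equation}
The weight $s_m\otimes s_0$ belongs to the field $W(\chi_m\otimes\psi_1)$, where
$$
\chi_m(t)(s)=c_H\ind{(0,1)}(s)\sum_{l\in\Z}(t-s+l)_+^{H-1/2}e^{-m(t-s+l)}.
$$
Write this field as $W(\psi_m\otimes\psi_1)+Z$. On the $m$ strips $I_j\times[0,1]$, the first summand consists of independent copies of $m^{-H}Y(mt_1,t_2)$. By Lemma~\ref{lem:corr}, the left-hand side of \eqref{eq:high} is at most $m\Psi(ym^{-1-H})+\Phi_Z(y)$.

To estimate $\Phi_Z$, regard $s$ as a point of $\R/\Z$. The restrictions of $Z$ to the strips then have the same law, up to translation. On the first strip use the variables $\tau=mt\in[0,1)$ and $\sigma=ms\in(1-m,1)$. By \eqref{eq:psi},
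$$
(\chi_m-\psi_m)(t)(s)=c_Hm^{1/2-H}\sum_{l\ge0}\Xi(\tau,\sigma-lm),
$$
where
$$
\Xi(\tau,\sigma)=\begin{cases}(\tau-\sigma)^{H-1/2}e^{\sigma-\tau},&\sigma<0,\\[2pt]
(\tau-\sigma)_+^{H-1/2}(e^{\sigma-\tau}-1)-\zeta_H(\tau-\sigma+1),&0<\sigma<1.\end{cases}
$$
The function $\Xi$ does not depend on $m$ and is absolutely continuous in $\tau$. The derivative $|\partial_\tau\Xi|$ is at most $C(\tau-\sigma)^{H-3/2}e^{\sigma/2}$ for $\sigma<0$. For $\sigma>0$ it is at most $C(\tau-\sigma)_+^{H-1/2}+C(\tau-\sigma+1)^{H-3/2}$. Consequently,
$$
\sum_{j\ge0}\norm{\Xi(0,\cdot)}_{L^2(-j,1-j)}<\infty,\qquad \sum_{j\ge0}\norm{\partial_\tau\Xi(\tau,\cdot)}_{L^2(-j,1-j)}\le C\tau^{H-1}.
$$
So on $I_0$ the initial norm and the variation of $\chi_m-\psi_m$ are at most $Cm^{-H}$.

The one-parameter process $U=W(\psi_1)=B^{(1)}-W(\varphi-\psi_1)$ satisfies $\Phi_U(y)\le Cy^\theta$ for all $y>0$. This follows from the sharp small ball estimate for $d=1$ and Lemma~\ref{lem:BV}. Apply part 3 of that lemma on one strip, and then part 2 to the maximum over the $m$ strips. We get
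$$
\Phi_Z(y)\le Cm\big(m^{-H}y/m\big)^\theta=Cy^\theta,
$$
which proves \eqref{eq:high}.

\emph{Step 2: the last term.} We claim that
\begin{equation}\label{eq:low}
\Psi[\bar s_m\otimes\bar s_n](y)\le Cmn\qquad\text{for }y=(mn)^{1+H}.
\end{equation}
For $k\ne0$ we have $\bar s_m(k)\le C|k|^{-2H-1}\min(1,m^2/k^2)$. Split the field into blocks $U_{ij}$, $i,j\ge0$, with frequencies $2^i\le|k_1|<2^{i+1}$ and $2^j\le|k_2|<2^{j+1}$. Define integers $a,b$ by $m=2^{i+a}$ and $n=2^{j+b}$, and write $a^-=\max(-a,0)$. The standard deviation of $U_{ij}(t)$ is at most $C2^{-H(i+j)-a^--b^-}$.

By Bernstein's inequality, $\norm{U_{ij}}_\infty$ is at most twice the maximum of $|U_{ij}|$ over a grid of $C2^{i+j}$ points. Parts 1 and 2 of Lemma~\ref{lem:BV} give, for any $p\in(0,1)$,
$$
\Phi_{U_{ij}}(y)\le C_p\,mn\,2^{(p/\theta-1)(a+b)-p(a^-+b^-)} .
$$
Take $p=\theta(1-H/2)$ if $a+b\ge0$, and $p=\theta(1+H/2)$ otherwise. The bound is then at most $Cmn\,2^{-H|a+b|/2-(a^-+b^-)/4}$. Since $|a|+|b|=a+b+2(a^-+b^-)$, it is summable over $\Z^2$. This proves \eqref{eq:low}.

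\emph{Step 3: subadditivity.} Substitute $y=(mn)^{1+H}$ into \eqref{eq:split}--\eqref{eq:low} and divide by $mn$. We obtain
$$
\ell\big((mn)^{1+H}\big)\le\ell(m^{1+H})+\ell(n^{1+H})+C .
$$
By Fekete's lemma, $\ell(2^{(1+H)k})/k$ has a finite limit as $k\to\infty$. The uniform convergence theorem for slowly varying functions shows that $\ell(y)/\log y$ converges. The limit is positive, because $\Psi\asymp\Phi_X$ and the upper estimate in \eqref{eq:sb} is sharp for $d=2$.
\end{proof}

\subsection{Brownian sheet and Brownian pillow}

Let $X$ have covariance $\prod_{i=1}^dR_i(t_i,s_i)$, where each $R_i(t,s)$ is either $\min(t,s)$ or $\min(t,s)-ts$. This includes the Brownian sheet, the Brownian pillow and the Kiefer field. For these fields we allow the support of $\tg$ to reach the zero set.

\begin{theorem}\label{thm:sheet}
Let $d\ge2$, and let $u\in C^d(\T)$ be positive on $\T_0$. Suppose that $\tg\in\mathcal G$ satisfies
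$$
\tg\set{t:R(t,t)\le\delta}=O(\delta^a),\quad\delta\to0,
$$
for some $a>1/2$. Then
$$
\log P_{yf,u}=-\frac{y^2}2\norm{\tf}^2+y\int u\,d\tg-y^{2/3}\ell(y)\Big(\int_\T\rho^{2/3}d\lambda+o(1)\Big),
$$
where $\ell$ is the function of Theorem~\ref{thm:fbs} for $H=1/2$. It satisfies $\ell(y)\sim\kappa_{1/2}\log y$ for $d=2$, and $\ell(y)\asymp(\log y)^{(2d-1)/3}$ for $d\ge3$.
\end{theorem}

\begin{proof}
The field $X$ is obtained from the Brownian sheet by applying some of the maps $x\mapsto x-t_i\,x|_{t_i=1}$. It therefore differs from the sheet by a finite sum of lower-dimensional sheets or normal variables, multiplied by bounded deterministic functions. By \eqref{eq:sb}, the function $\Phi$ of this difference is $o(\Psi)$. So (L) holds with the same $Y$ as for the sheet. Every $h\in C^d(\T)$ vanishing on $\T_0$ belongs to $\HK$, with $\norm h=\norm{\partial_1\cdots\partial_dh}_{L^2}$. This gives (D).

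To check (B), write $v(t)=R(t,t)=\prod_iv_i(t_i)$, where $v_i(t)=R_i(t,t)$. Take a smooth function $\omega\colon[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For small $\delta$, the function $h=u\,\omega(v/\delta)$ belongs to $\HK$ and satisfies $h\le u$.

Differentiate $\omega(v/\delta)$ once in each variable of a non-empty set $I$. The result is supported in $\set{\delta\le v\le2\delta}$, where it is bounded by $C\prod_{i\in I}v_i^{-1}\le C/\delta$. Since $\lambda\set{v\le2\delta}=O(\delta|\log\delta|^{d-1})$, we get
$$
\Delta(y)\le D_y(h)\le C\big(\delta^{-1}|\log\delta|^{d-1}+y\delta^a\big).
$$
For $\delta=y^{-1/(1+a)}$ this is $o(y^{2/3})$, so Corollary~\ref{cor:main} applies. The assertions about $\ell$ follow from Theorem~\ref{thm:log}, and from $\Psi\asymp\Phi_{B^{(d)}}$ together with \cite{BNU}.
\end{proof}

For the two-parameter sheet, the choice $\tg=\lambda$ and $u=1$ gives \eqref{eq:example}. More generally, let $f(t)=f_1(t_1)f_2(t_2)$, where $f_1,f_2\ge0$ belong to the Cameron--Martin space of the Wiener process. It is shown in \cite{HMS} that $\tf=\tf_1\otimes\tf_2$, where $\tf_i$ is the least non-decreasing concave majorant of $f_i$. If both $\tf_i'$ are Lipschitz near $0$, then $\tg$ is finite and $\tg\set{t_1t_2\le\delta}=O(\delta|\log\delta|)$. For $u\in C^2(\T)$ positive on $\T_0$, the remainder $o(y)$ in \eqref{eq:HMS} is then
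$$
-\kappa_{1/2}\,y^{2/3}\log y\,\Big(\int_0^1|\tf_1''(t)|^{2/3}dt\int_0^1|\tf_2''(t)|^{2/3}dt+o(1)\Big),
$$
with the second derivatives taken almost everywhere.

\appendix
\section{Auxiliary statements}\label{app}

Let $N$ be a standard Gaussian vector in $\R^n$. Theorem 1.1 of \cite{NT} states that
$$
\pr(N\in A\cap A')\ge\pr(N\in A)\,\pr(N\in A')
$$
for all convex sets with $\E[N;N\in A]=\E[N;N\in A']=0$. For symmetric sets this is the theorem of \cite{Roy}.

\begin{lemma}\label{lem:corr}
Let $Y_1,\dots,Y_l$ be independent model fields, jointly Gaussian with a field $Z$ and a centered variable $\xi$. Then, for $c_i,\delta>0$,
$$
\pr\big(\forall i\ \sup Y_i\le c_i,\ \norm Z_\infty\le\delta,\ |\xi|\le1\big)\ge\pr(\norm Z_\infty\le\delta)\,\pr(|\xi|\le1)\prod_i\pr(\sup Y_i\le c_i).
$$
Moreover, $\Psi_Y\le\Phi_Y\le2\Psi_Y$ for every model field $Y$.
\end{lemma}

\begin{proof}
Let $Y_i^n$ be the restriction of $Y_i$ to the grid $n^{-1}\Z^d/\Z^d$, minus its average over the grid. Then $\max Y_i^n\to\sup Y_i$ a.s. Fix $\eta>0$, and put $A_n=\set{\forall i\ \max Y_i^n\le c_i+\eta}$.

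By stationarity, $\E[Y_i^n(t);A_n]$ does not depend on $t$. Its sum over the grid is zero, so it vanishes. Any centered jointly Gaussian variable is a linear combination of the $Y_i^n(t)$ plus an independent centered term. Hence the convex event $A_n$ is centered.

Apply \cite{NT} to $A_n$ and the symmetric event $\set{\max_{j\le M}|Z_{t_j}|\le\delta,\ |\xi|\le1}$, where the sequence $(t_j)$ is dense in each set of the partition. Split the symmetric event by \cite{Roy}. Letting $n\to\infty$, then $\eta\to0$ and $M\to\infty$, we obtain the first claim.

The same argument, applied to the events $A_n$ for $Y$ and for $-Y$, gives $\pr(\norm Y_\infty\le c)\ge\pr(\sup Y\le c)^2$. Thus $\Phi_Y\le2\Psi_Y$. The inequality $\Psi_Y\le\Phi_Y$ is obvious.
\end{proof}

\begin{lemma}\label{lem:approx}
Assume (D). Let $v\colon\T\to\R$ be lower semicontinuous and positive on $\T_0$, and let $\gamma\ge0$ be a finite measure on $\T_1$ with $\int v\,d\gamma<\infty$. For every $\eta>0$ there is $k\in\HK$ such that $k<v$ on $\T$ and $\int(v-k)\,d\gamma<\eta$.
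\end{lemma}

\begin{proof}
Take continuous functions $v_n<v$ increasing to $v$. By compactness, $v_n>0$ on $\T_0$ for large $n$. Put $x_n=\min(v_n,n\operatorname{dist}(\cdot,\T_0))$, or $x_n=v_n$ if $\T_0$ is empty. For large $n$ we have $x_n\in C_0(\T;\T_0)$, and $x_n\uparrow v$ on $\T_1$. Fix $n$ with $\int(v-x_n)\,d\gamma<\eta$. Since $\min(v-x_n)>0$, any $k\in\HK$ sufficiently close to $x_n$ in the uniform norm has the required properties.
\end{proof}

\begin{lemma}\label{lem:BV}
1. For every field $U$ and $p\in(0,1)$, $\Phi_U(y)\le C_py^p$ for $0<y\le1$. If $U$ is a single normal variable, this holds for all $y>0$.

2. Suppose that $\norm Z_\infty\le\sum_i\max_{j\le M_i}\norm{Z_{ij}}_\infty$ a.s., where each $Z_{ij}$ has the law of $c_{ij}U_i$ with $0\le c_{ij}\le c_i$. Then $\Phi_Z(y)\le\sum_iM_i\Phi_{U_i}(c_iy/M_i)$.

3. Let $U=W(e)$ be a field with $\Phi_U(y)\le y^\theta L(y)$ for all $y>0$, where $\theta>1/2$ and $L$ is non-decreasing. Let $\nu$ be a piecewise H\"older curve in $L^2(\R)$ whose initial norm and total variation add up to at most $\Lambda$. Then $\Phi_{W(\nu\otimes e)}(y)\le C_\theta(\Lambda y)^\theta L(\Lambda y)$.
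\end{lemma}

\begin{proof}
1. Take $\eps=y^{p-1}$. For $y\le1$ use the Gaussian decay of $\pr(\norm U_\infty>\eps)$. For $y>1$ and a normal variable use $\pr(|U|\le\eps)\ge c\eps$.

2. By \cite{Roy}, $\pr(\norm Z_\infty\le\sum_ic_i\eps_i)\ge\prod_i\pr(\norm{U_i}_\infty\le\eps_i)^{M_i}$. Optimize over each $\eps_i$.

3. Join $0$ to the initial point of $\nu$ and fill in the jumps by segments. This places the range of $\nu$ on a $\Lambda$-Lipschitz curve that starts at $0$ and is parametrized by $[0,1]$. Expanding the parameter in binary digits, we can write $\nu(t)=\sum_{i\ge1}\nu_i(t)$, where $\nu_i$ takes at most $2^i$ values, each of norm at most $\Lambda2^{-i}$. For a fixed vector $x$, the field $W(x\otimes e)$ has the law of $\norm x_{L^2}U$. By part 2,
$$
\Phi_{W(\nu\otimes e)}(y)\le\sum_{i\ge1}2^i\Phi_U(4^{-i}\Lambda y)\le(\Lambda y)^\theta L(\Lambda y)\sum_{i\ge1}2^{i(1-2\theta)},
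$$
and the series converges.
\end{proof}

\end{document}
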